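# LoRA Budget Exhaustion and the Limits of Learning-Rate Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

The smallest singular value of the initial LoRA product acts as a budget: known bounds on training geometry are informative while the adapter has moved less than this amount. We ask what happens after the budget is spent and a singular value approaches zero. The answer depends on the response order $p$, the exponent with which the optimizer's update scales with the factors. For normalized spectral updates on a singular direction that the loss shrinks, we determine the small-step limit of the whole learning-rate sweep under every nonincreasing schedule. The limit is a deterministic curve exactly when $p\ge(1-\sqrt5)/2$. Below this threshold, the overspent learning rate returns as error, multiplied by an explicit heavy-tailed random variable. Idealized LoRA-Muon has $p=-1$, and no schedule removes this error. Vanilla LoRA approaches the same boundary without any alignment assumption. On every nondegenerate least-squares problem and with any momentum, $T$ full-batch steps of idealized LoRA-Muon with cosine decay end at loss $\Omega(T^4)$ once the peak learning rate exceeds an explicit threshold. For targets of bounded norm and well-conditioned inputs, this threshold vanishes as the width grows.

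## 1 Introduction

LoRA (Hu et al., 2022) fine-tunes a frozen weight through a product $X=BA$ of rank-$r$ factors. Anonymous (2026) describe the effect of initialization through two quantities. The first is the *curvature budget* $\sigma_r(X_0)$: support rotation and tangent-space departure stay small while the path length of $X$ is small against it. The second is the *response order* $p$, which yields the rule $\eta\propto a^{-(1+p)}$ for transferring a learning rate between factor amplitudes $a$. For LoRA-Muon (Cesista et al., 2026), $p=-1$, so the rule keeps the learning rate fixed while the budget shrinks like $a^2$. Transfer to small amplitudes therefore leads to runs that overspend their budget. The geometric bounds and the large-amplitude transfer theorem do not describe these runs.

We determine what overspending costs. An optimizer with $p<0$ cannot rest at a zero singular value, because a near miss produces a large update. One might expect these jumps to disappear as the steps become small. We show that they do for $p\ge(1-\sqrt5)/2\approx-0.618$ and remain of order one for every smaller $p$. Our contributions are the following:

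- **A threshold in the response order.** On a singular direction that the loss shrinks, we identify the limiting learning-rate sweep for every $p<0$. The threshold also decides whether step-matched transfer to a smaller amplitude is lossless.
- **Arbitrary schedules.** For LoRA-Muon, the error in such a direction is at least of the order of the summed learning rates, whatever the schedule. Over long horizons, their ratio converges in law to a squared Cauchy variable.
- **Vanilla initialization.** On least-squares problems, the second LoRA-Muon step can cancel the first almost exactly. We give the learning-rate threshold for this and prove that the final loss under cosine decay then grows at least as $T^4$.

## 2 Preliminaries: LoRA near the Rank Boundary

We follow the setup of Anonymous (2026) with LoRA scale $s=1$. The factors are $B\in\mathbb R^{d_{\rm out}\times r}$ and $A\in\mathbb R^{r\times d_{\rm in}}$, the weight displacement is $\Delta W=X-X_0$, and $G$ is the weight gradient. We write $h_t:=\eta_t/2$ and $\tau_t:=\sum_{j<t}\eta_j$.

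### 2.1 Spectral Updates of Response Order $p$

Let $m_B$ and $m_A$ be moving averages of the factor gradients $GA^\top$ and $B^\top G$, started at zero, with momentum $\beta\in[0,1)$. Both factors are updated simultaneously:

$$
\begin{aligned}
B^+&=B-h\,S_B(AA^\top)^{p/2}, & S_B&=\operatorname{msign}\big(m_B(AA^\top)^{-1/2}\big),\\
A^+&=A-h\,(B^\top B)^{p/2}S_A, & S_A&=\operatorname{msign}\big((B^\top B)^{-1/2}m_A\big).
\end{aligned}\tag{1}
$$

Here $\operatorname{msign}$ is a polar factor, so $S_B^\top S_B=S_AS_A^\top=I_r$. Any polar factor may be chosen for a degenerate input, and powers of a singular Gram matrix are taken on its range. Equation 1 has response order $p$. The case $p=-1$ is LoRA-Muon without damping or weight decay.

### 2.2 The Budget before Exhaustion

**Proposition 1 (Exact Product Step).** *Let $p=-1$ and $\operatorname{rank}X=r$. Write $X=UKV^\top$ with $U=B(B^\top B)^{-1/2}$, $V=A^\top(AA^\top)^{-1/2}$, and $K=(B^\top B)^{1/2}(AA^\top)^{1/2}$. For any gradients and momentum,*

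$$
X^+=X-h(S_BV^\top+US_A)+h^2S_BK^{-1}S_A. \tag{2}
$$

*The nonzero singular values of the last term are $h^2/\sigma_i(X)$, and $\sigma_r(X^+)\ge\sigma_r(X)-\eta$.*

While $\tau_T<\sigma_r(X_0)$, the spectral norms of the cross terms sum to at most $\tau_T\max_t\eta_t/[4(\sigma_r(X_0)-\tau_T)]$. Small steps therefore make them negligible within the budget. Section 3 shows that this range of $\tau_T$ cannot be enlarged.

### 2.3 Shrinking Modes

Unit vectors $(u,v,w)$ form a *shrinking mode* if two conditions hold. First, for some $y=y_0>0$, the initial factors satisfy

$$
Bw=yu,\qquad B^\top u=yw,\qquad Av=yw,\qquad A^\top w=yv. \tag{3}
$$

Second, whenever Equation 3 holds with $y\neq0$, the gradient satisfies $Gv=gu$ and $G^\top u=gv$ for some $g>0$. The number $g$ may depend on the state and the minibatch.

**Lemma 1 (Mode Recursion).** *Let $\beta=0$. On a shrinking mode, Equation 3 persists as long as $y_t\ne0$, the product has the singular value $y_t^2$, and*

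$$
y_{t+1}=y_t-h_t\operatorname{sgn}(y_t)\,|y_t|^p. \tag{4}
$$

For examples, take $\mathcal L=\frac12\|X-X^*\|_F^2$. A PiSSA initialization (Meng et al., 2024) has a shrinking mode when the task removes one of its principal components, that is, when $X^*v=0$ and $X^{*\top}u=0$.

Surplus rank also creates such modes. Let $(B_0,A_0)=(aU_0,aV_0^\top)$, where $U_0$ and $V_0$ have orthonormal columns, and let $\operatorname{rank}X^*=k<r/2$. The equations $X^*V_0w=0$ and $X^{*\top}U_0w=0$ have at least $r-2k$ orthonormal solutions. Each gives a shrinking mode, whatever the initial directions and the target. In both examples, $\mathcal L_t\ge y_t^4/2$.

## 3 How the Response Order Governs Exhaustion

### 3.1 A Golden-Ratio Threshold

Let $p<0$. The flow corresponding to Equation 4 decreases the *remaining budget*

$$
\mathcal B(y):=\frac{2|y|^{1-p}}{1-p}
$$

at unit speed until it reaches zero. For LoRA-Muon, $\mathcal B(y)=y^2$ is the singular value itself.

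We model a learning-rate sweep by setting $\eta_t=\zeta\omega_t$ and drawing the multiplier $\zeta$ from a density, for example log-uniformly. This is the only randomness in Equation 4. Define

$$
p_*:=\frac{1-\sqrt5}{2},\qquad \alpha:=\frac1{p(p-1)},
$$

so that $\alpha<1$ exactly when $p<p_*$.

**Theorem 1 (Limiting Sweep).** *Fix $p<0$, $\beta=0$, and a shrinking mode with $\mathcal B_0:=\mathcal B(y_0)$. For each $T$, let $\omega_0\ge\dots\ge\omega_{T-1}>0$ have sum $1$, with $\omega_0\to0$ as $T\to\infty$. If $\zeta$ has any density on $(0,\infty)$, then*

$$
\big(\zeta,\ \mathcal B(y_T)\big)\ \Longrightarrow\ \big(\zeta,\ (\mathcal B_0-\zeta)_++(\zeta-\mathcal B_0)_+\,Z\big). \tag{5}
$$

*If $p\ge p_*$, then $Z=0$. If $p<p_*$, then $Z$ is independent of $\zeta$ and has density*

$$
\frac{\sin\pi\alpha}{\pi}\,\frac{1}{x^{\alpha}(1+x)},\qquad x>0. \tag{6}
$$

The limit does not depend on the shape of the schedule, so cosine decay has no advantage over a constant learning rate. For $p<p_*$ and $\zeta>\mathcal B_0$, the sweep converges to no curve at all: arbitrarily narrow intervals of multipliers contain the full spread of outcomes.

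The idea is that an iterate landing at a small $|y|$ is thrown to a height proportional to $|y|^p$. It then needs a time proportional to $|y|^{-p(p-1)}$ to come back. Landing points have a positive density near zero, so return times have tail index $\alpha$. For $\alpha\ge1$, no single excursion occupies a fixed fraction of training. For $\alpha<1$, the final step falls inside one that does.

Equation 6 is the Dynkin–Lamperti law of renewal theory (Feller, 1971, XIV.3). Our excursions are dependent and the map changes at every step, so Appendix B.2 gives a direct proof.

Table 1: Outcome of overspending the budget, $\zeta>\mathcal B_0$. The variable $\mathsf C$ is standard Cauchy.

| Update | $p$ | $\alpha$ | Limit of $\mathcal B(y_T)$ |
|---|---|---|---|
| Inverse fourth root of the Gram matrix | $-1/2$ | $4/3$ | $0$ |
| Threshold | $p_*$ | $1$ | $0$ |
| LoRA-Muon | $-1$ | $1/2$ | $(\zeta-y_0^2)\,\mathsf C^2$ |

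For $0\le p<1$, which includes sign descent, there are no large jumps, since $|y^+|\le\max\{|y|,h^{1/(1-p)}\}$.

### 3.2 Consequences for Learning-Rate Transfer

Anonymous (2026) distinguish the step-matched learning rate, proportional to $a^{-(1+p)}$, from the rotation-matched one, proportional to $a^{1-p}$. They prove transfer for the first as $a\to\infty$. Once the budget can be exhausted, the second becomes the relevant scale.

**Corollary 1 (Transfer to Smaller Amplitudes).** *Let $r=1$, $(B_0,A_0)=(au,av^\top)$ with $0<a\le1$, and $\mathcal L=\frac12\|\Delta W+uv^\top\|_F^2$. In the limiting sweep of Theorem 1, the least optimal multiplier is $\zeta_a=2a^{1-p}/(1-p)$. For $b<a$, step matching transfers it to $(a/b)^2\zeta_b$.*

1. *If $p\ge p_*$, the transferred multiplier is optimal at amplitude $b$.*
2. *If $p<p_*$, only $\zeta_b$ is optimal. The excess loss at the transferred multiplier is almost surely positive and has infinite mean.*

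## 4 LoRA-Muon under Arbitrary Schedules

For $p=-1$, Equation 4 is Boole's map $y\mapsto y-h/y$, which sends Cauchy laws to Cauchy laws (Letac, 1977). This lets us drop the monotonicity and small-step assumptions.

**Theorem 2 (No Schedule Removes the Error).** *Let $p=-1$ and $\beta=0$, and fix a shrinking mode. Let $\eta_t=\zeta\omega_t$ for an arbitrary deterministic sequence $\omega_t>0$.*

1. *If $\zeta$ is log-uniform on any interval $[\zeta_0/2,2\zeta_0]$, then for every $T\ge1$ and $\epsilon>0$,*
$$\mathbb P\big(y_T^2\le\epsilon\,\tau_T\big)\le4\sqrt\epsilon .$$
2. *Suppose $\omega_t$ is bounded and $\sum_t\omega_t=\infty$. Then $y_T^2/\tau_T\Rightarrow\mathsf C^2$ for every density of $\zeta$, and $\limsup_Ty_T^2/\tau_T=\infty$ for almost every $\zeta$.*

The first part covers warmup, restarts, and any final decay. The second includes every Robbins–Monro schedule. For the surplus-rank example of Section 2.3, the loss therefore tends to infinity in probability, although it is strongly convex in the weight and its minimizer is representable by the adapter.

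## 5 Exhaustion from the Vanilla Initialization

A shrinking mode requires a singular direction shared by the gradient and the product. We now remove this requirement and allow momentum. Consider least squares with any target $\Delta^*$ and any nonsingular input covariance $\Sigma$:

$$
\mathcal L=\tfrac12\big\|(\Delta W-\Delta^*)\Sigma^{1/2}\big\|_F^2,\qquad \nu I\preceq\Sigma\preceq I,\quad \nu>0. \tag{7}
$$

The upper bound is a normalization, since Equation 1 is unchanged when the loss is rescaled. Vanilla LoRA has $B_0=0$ and $\operatorname{rank}A_0=r$. Put

$$
G_0=-\Delta^*\Sigma,\qquad V_0=A_0^\top(A_0A_0^\top)^{-1/2},\qquad P=(V_0^\top G_0^\top G_0V_0)^{1/2}.
$$

Let $\eta_-\le\eta_+$ be the extreme eigenvalues of $2(1+\beta)(V_0^\top\Sigma V_0)^{-1}P$.

**Theorem 3 (Divergence under Cosine Decay).** *Run full-batch LoRA-Muon on Equation 7 from the vanilla initialization, with any $\beta\in[0,1)$ and $\eta_t=\eta\cos^2\frac{\pi t}{2T}$, where $T\ge3$.*

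1. *If $\eta>\eta_-$, then $\|\Delta W_3\|_2\ge\eta\,(T^2/\pi^2-5)$.*
2. *If $\eta>\eta_+$, then $\sigma_r(\Delta W_T)\ge\eta\,(T^2/\pi^2-T-2)$.*
3. *If $\eta>\eta_-$, $\beta=0$, and $\operatorname{rank}X_t=r$ for $3\le t<T$, then*
$$\|\Delta W_T\Sigma^{1/2}\|_F\ge\sqrt\nu\,\eta\,(T^2/\pi^2-5)-2T\big(\eta\sqrt r+\|G_0\|_F/\sqrt\nu\big).$$

*In cases 2 and 3, the final loss is at least $(1-O(1/T))\,\nu\eta^2T^4/(2\pi^4)$.*

The first step creates $r$ singular values equal to $\eta/2$. If it overshoots enough in one direction, a symmetry of least squares makes the second step reverse that direction exactly. A singular value of at most $\eta_0-\eta_1$ remains, and the cross term inverts it. Cosine decay is nearly flat at the start, so the jump exceeds the sum of all learning rates by a factor of order $T$. The rank condition in case 3 only asks that the Gram inverses exist. At a given step, finitely many values of $\eta_t$ violate it.

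Both thresholds can be small. We have $\eta_-\le4\sigma_r(\Delta^*)/\nu$, which is small when the adapter rank exceeds the numerical rank of the target. The larger threshold decreases with the width.

**Corollary 2 (Wide Layers).** *If $A_0$ has i.i.d. centered Gaussian entries, then case 2 of Theorem 3 applies, for all $T$ and $\beta$, with probability at least $1-16r\|\Delta^*\|_F^2/(\nu^2\eta^2d_{\rm in})$.*

**Removing the jumps.** Suppose the update of $A$ is scaled by $(B^{+\top}B^+)^{-1/2}$ in place of $(B^\top B)^{-1/2}$, in the spirit of alternating preconditioned methods (Jia et al., 2023). Then

$$
X^+-X=-hS_BV^\top-hB^+(B^{+\top}B^+)^{-1/2}S_A,
$$

which has spectral norm at most $\eta$. The response order is still $-1$, and no additional gradient is needed.

## 6 Conclusion

We followed LoRA training past the point where its curvature budget is spent. On a shrinking mode, overspending has no limiting cost for $p\ge(1-\sqrt5)/2$ and an explicit heavy-tailed cost below this value. Idealized LoRA-Muon lies below the threshold, and on least-squares problems it can nearly lose rank within two steps of the vanilla initialization. For such optimizers, matching first-order updates should be accompanied by a bound on the cross term.

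## A Related Work

**Initialization geometry and transfer.** The budget, the response order, and the two effective learning rates are due to Anonymous (2026). Their transfer theorem fixes the horizon and sends the amplitude to infinity. Theorem 1 fixes the amplitude and refines the steps, so the two results are compatible.

**Preconditioned low-rank optimizers.** Cesista et al. (2026) derive LoRA-Muon and remark that its cross term vanishes as the learning rate decays. This holds at a fixed state, but Theorem 2 shows that it can fail along a trajectory. Singular Gram preconditioners are a recognized difficulty in overparameterized factorization and motivate damping (Zhang et al., 2021). We identify which singularities survive the small-step limit and the law of the error they cause.

**Nonconvergence of Muon.** Dense Muon generally fails to converge on quadratics at a constant step size, because its steps do not shrink (Gonon et al., 2026; Jawanpuria et al., 2026). It can also fail on nonsmooth convex losses with varying step sizes (Parshakova et al., 2026). A dense step has spectral norm at most $\eta_t$, so the iterates move at most $\tau_T$. Theorems 2 and 3 give unbounded loss on smooth strongly convex problems under decaying schedules, with displacements far larger than $\tau_T$.

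**Boole's map and renewal limits.** The ergodic theory of Boole's map goes back to Adler & Weiss (1973). The Cauchy calculation behind Theorem 2 is classical (Letac, 1977), and related limits for iterated half-plane maps appear in Wang (2014) and Jové & Pawelec (2026). Thaler (1998) proved Dynkin–Lamperti laws for a fixed measure-preserving map. Coates et al. (2023) studied how a singularity and a neutral fixed point jointly determine return-time tails. Theorem 1 builds on these ideas and on the standard Laplace-transform argument of renewal theory. It allows the map to change with the schedule and uses no invariant measure.

## B Proofs

### B.1 Proofs for Section 2

*Proof of Proposition 1.* Equation 1 gives $B^+=(UK-hS_B)(AA^\top)^{-1/2}$ and $A^+=(B^\top B)^{-1/2}(KV^\top-hS_A)$. Hence

$$
X^+=(UK-hS_B)K^{-1}(KV^\top-hS_A)=(U-hS_BK^{-1})\,K\,(V^\top-hK^{-1}S_A). \tag{8}
$$

Expanding gives Equation 2. Multiplication by $S_B$ and $S_A$ preserves the singular values of $K^{-1}$, which are $1/\sigma_i(X)$. Let $\sigma=\sigma_r(X)$. If $h\le\sigma$, the last form in Equation 8 gives $\sigma_r(X^+)\ge(1-h/\sigma)^2\sigma\ge\sigma-\eta$. Otherwise $\sigma-\eta<0$. □

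*Proof of Lemma 1.* Equation 3 gives $AA^\top w=B^\top Bw=y^2w$. The matrix $GA^\top(AA^\top)^{-1/2}$ therefore sends $w$ to $g\operatorname{sgn}(y)u$, and its transpose sends $u$ to $g\operatorname{sgn}(y)w$. Since $g>0$, every polar factor satisfies $S_Bw=\operatorname{sgn}(y)u$ and $S_B^\top u=\operatorname{sgn}(y)w$. Thus $B^+w=y^+u$ and $B^{+\top}u=y^+w$, with $y^+$ given by Equation 4. The argument for $A$ is the transpose. □

### B.2 Proofs for Section 3

Set $q=-p>0$, so that $\alpha=1/(q(1+q))$. Replacing $y_t$ by $|y_t|\zeta^{-1/(1+q)}$ divides $\mathcal B$ by $\zeta$ and moves the randomness into the initial point. We may therefore study

$$
y_{t+1}=\big|y_t-h_ty_t^{-q}\big|,\qquad \eta_t=\omega_t,\qquad \tau_T=1,
$$

where $y_0$ has a density $\rho_0$ independent of $T$. Extend the schedule by $\eta_t=\eta_{T-1}$ for $t\ge T$. Let $b_t:=h_t^{1/(1+q)}$, and call $t$ a *visit* if $y_t<b_t$. Each map is at most two-to-one, so almost surely $y_t\notin\{0,b_t\}$ for all $t$. Write $\rho_t$ for the density of $y_t$.

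**Lemma B.1 (Density regularity).** *Let $M\ge(1+q)^2(2+q)/q$. If $\rho_t$ is positive and $C^1$ on $(0,\infty)$ and satisfies*

$$
|(\log\rho_t)'(y)|\le\frac{M}{b_t+qy/2}, \tag{9}
$$

*then the same holds at $t+1$.*

*Proof.* Since $b_{t+1}\le b_t$, it suffices to prove the bound for $\rho_{t+1}$ with $b_t$ in the denominator. By scaling, assume $b_t=h_t=1$. Put $f(y)=y-y^{-q}$, $\theta=y^{-1-q}$, and $k(y)=1+qy/2$. Then $f'=1+q\theta$ and $|f''|=(1+q)q\theta/y$.

The map $|f|$ sends each of $(0,1)$ and $(1,\infty)$ diffeomorphically onto $(0,\infty)$. The new density at $y^+=|f(y)|$ is thus a sum of two terms $\rho_t(y)/f'(y)$. Bounds on logarithmic derivatives are preserved under positive sums, so it suffices to show

$$
\frac{M}{k(y)}+\frac{|f''(y)|}{f'(y)}\le\frac{Mf'(y)}{k(y^+)}. \tag{10}
$$

If $y>1$, then $k(y^+)\le k(y)\le(1+q/2)y$. The right side is at least $M/k(y)+Mq\theta/k(y)\ge M/k(y)+|f''|$, which proves Equation 10.

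If $y<1$, the left side is at most $M+(1+q)/y$. Using $y^+\le y\theta$ and $y\theta\ge1$, we obtain

$$
\frac{f'(y)}{k(y^+)}-1\ge\frac{q\theta(1-y/2)}{1+qy\theta/2}\ge\frac1y\cdot\frac{qy\theta/2}{1+qy\theta/2}\ge\frac{q}{(2+q)y}.
$$

Equation 10 follows from $Mq/(2+q)\ge1+q$. □

Define the waiting time $R_t:=\tau_{t'}-\tau_t$, where $t'$ is the first visit at or after $t$.

**Lemma B.2 (Waiting time).** *For every $\epsilon>0$ there is $C_\epsilon$, depending only on $q$ and $\epsilon$, such that*

$$
\mathcal B(y_t)-\eta_t\le R_t\le(1+\epsilon)\mathcal B(y_t)+C_\epsilon\eta_t .
$$

*Proof.* For $t\le j<t'$, let $\theta=h_jy_j^{-1-q}=\eta_j/((1+q)\mathcal B(y_j))\in(0,1)$. Then

$$
\mathcal B(y_j)-\mathcal B(y_{j+1})=\eta_j\varphi(\theta),\qquad \varphi(\theta):=\frac{1-(1-\theta)^{1+q}}{(1+q)\theta}\in\Big[\frac1{1+q},1\Big].
$$

As $\theta\to0$, $\varphi(\theta)\to1$. Choose $\theta_\epsilon$ such that $\varphi\ge1/(1+\epsilon)$ on $(0,\theta_\epsilon]$.

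Steps with $\mathcal B(y_j)\ge\eta_t/\theta_\epsilon$ have $\theta\le\theta_\epsilon$, so their learning rates sum to at most $(1+\epsilon)\mathcal B(y_t)$. The remaining steps decrease $\mathcal B$ by at most $\eta_t/\theta_\epsilon$ in total, so their learning rates sum to at most $(1+q)\eta_t/\theta_\epsilon$. This proves the upper bound and shows that $t'$ is finite. The lower bound follows from $\varphi\le1$ and $\mathcal B(y_{t'})<\mathcal B(b_{t'})\le\eta_t$. □

At a visit $t$, the length of the next excursion is $\ell_t:=\eta_t+R_{t+1}$. Let $J_t(z):=\mathbb P(y_t<b_t,\ \ell_t>z)$.

**Lemma B.3 (Excursion tails).** *Suppose Equation 9 holds at $t=0$, and put $c_t:=\rho_t(0+)\,b_t\,(\eta_t/(1+q))^\alpha$. Then $J_t(z)\le Cc_tz^{-\alpha}$ for all $z>0$, and $J_t(z)/(c_tz^{-\alpha})\to1$ as $z/\eta_t\to\infty$. The constant and the rate of convergence depend only on $q$ and $M$.*

*Proof.* By Lemma B.1, $\rho_t(0+)$ exists in $(0,\infty)$ and $|\log(\rho_t(y)/\rho_t(0+))|\le My/b_t$.

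The condition $\mathcal B(y_{t+1})>z$ means $y_{t+1}>Y:=b_t((1+q)z/\eta_t)^{1/(1+q)}$. At a visit, this is equivalent to $y_t<\bar y$, where $\bar y\in(0,b_t)$ solves $h_t\bar y^{-q}=Y+\bar y$. As $z/\eta_t\to\infty$,

$$
\frac{\bar y}{b_t}=\Big(\frac{b_t}{Y+\bar y}\Big)^{1/q}=(1+o(1))\Big(\frac{\eta_t}{(1+q)z}\Big)^{\alpha}.
$$

Hence $\mathbb P(y_t<\bar y)=(1+o(1))c_tz^{-\alpha}$. Lemma B.2 gives

$$
\mathcal B(y_{t+1})\le\ell_t\le(1+\epsilon)\mathcal B(y_{t+1})+(C_\epsilon+1)\eta_t .
$$

Since $\epsilon$ is arbitrary, $J_t$ has the same asymptotics. For bounded $z/\eta_t$, the upper bound follows from $J_t(z)\le\mathbb P(y_t<b_t)\le e^M(1+q)^\alpha c_t\eta_t^{-\alpha}$. □

*Proof of Theorem 1.* **Reduction.** In the rescaled coordinates, put $Q:=\mathcal B(y_0)$. It suffices to prove, for every initial density,

$$
\mathcal B(y_T)\Rightarrow(Q-1)_++(1-Q)_+Z, \tag{11}
$$

with $Z$ independent of $Q$. Applying this to the law of $y_0$ conditioned on an interval gives joint convergence with $y_0$, and undoing the scaling gives Equation 5.

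The laws on both sides of Equation 11 are 1-Lipschitz functions of $\rho_0$ in total variation. We may therefore assume $\rho_0=(1-\epsilon)\phi+\epsilon(1+y)^{-2}$, where $\phi$ is a smooth density with compact support in $(0,\infty)$. Such a density satisfies Equation 9 with a fixed $M$ as soon as $b_0\le1$.

By Lemma B.2, $R_0\to Q$ almost surely. The same lemma shows that $\mathcal B(y_T)-R_T\to0$ in probability whenever $R_T$ is tight. It remains to find the limit law of $R_T$.

**Renewal identity.** There are infinitely many visits. The first occurs at cumulative learning rate $R_0$, and a visit at $\tau_t$ is followed by one at $\tau_t+\ell_t$. For $\lambda>0$, telescoping gives

$$
e^{-\lambda R_0}=\sum_{t\ge0}\mathbf 1\{y_t<b_t\}\,e^{-\lambda\tau_t}\big(1-e^{-\lambda\ell_t}\big).
$$

Taking expectations,

$$
\mathbb E\,e^{-\lambda R_0}=\sum_{t\ge0}c_te^{-\lambda\tau_t}\kappa_t(\lambda),\qquad \kappa_t(\lambda):=\int_0^\infty\lambda e^{-\lambda z}\frac{J_t(z)}{c_t}\,dz. \tag{12}
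$$

Let $\mu_T:=\sum_tc_t\delta_{\tau_t}$. For fixed $z>0$, splitting according to the last visit before $T$ and using Lemma B.3 gives

$$
\begin{aligned}
\mathbb P(R_T>z)&=\mathbb P(R_0>1+z)+\sum_{t<T}J_t(1+z-\tau_t)\\
&=\mathbb P(R_0>1+z)+(1+o(1))\int_{[0,1)}(1+z-\tau)^{-\alpha}\,\mu_T(d\tau).
\end{aligned}\tag{13}
$$

The first term tends to $\mathbb P(Q>1+z)$, because $Q$ has a density. Equation 12 will determine the limit of $\mu_T$ without any knowledge of the individual weights $c_t$.

**The case $\alpha\ge1$.** By Lemma B.3, there is a constant $C'$ such that

$$
\inf_t\kappa_t(1)\ge\frac12\int_{C'\eta_0}^\infty e^{-z}z^{-\alpha}\,dz\longrightarrow\infty .
$$

The left side of Equation 12 is at most $1$, so $\mu_T([0,1])\to0$. Equation 13 yields $R_T\Rightarrow(Q-1)_+$.

**The case $\alpha<1$.** Lemma B.3 and dominated convergence give $\kappa_t(\lambda)\to\Gamma(1-\alpha)\lambda^\alpha$ uniformly in $t$. By Equation 12,

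$$
\int e^{-\lambda\tau}\mu_T(d\tau)\longrightarrow\frac{\mathbb E\,e^{-\lambda Q}}{\Gamma(1-\alpha)\lambda^\alpha}.
$$

Since $\Gamma(\alpha)\Gamma(1-\alpha)=\pi/\sin\pi\alpha$, the limit is the Laplace transform of the measure with density $\frac{\sin\pi\alpha}{\pi}\mathbb E[(\tau-Q)^{\alpha-1};\,Q<\tau]$.

We now use the extended continuity theorem (Feller, 1971, XIII.1): if the Laplace transforms of measures on $[0,\infty)$ converge at every $\lambda>0$ to the finite transform of a measure $\mu$, their distribution functions converge at every continuity point of $\mu$. Our limit has no atoms, so the integral in Equation 13 tends to

$$
\mathbb E\Big[\frac{\sin\pi\alpha}{\pi}\int_Q^1(\tau-Q)^{\alpha-1}(1+z-\tau)^{-\alpha}\,d\tau;\ Q<1\Big].
$$

The substitution $x=(1+z-\tau)/(\tau-Q)$ turns the inner integral into $\int_{z/(1-Q)}^\infty x^{-\alpha}(1+x)^{-1}dx$. The expectation is therefore $\mathbb P((1-Q)_+Z>z)$, which proves Equation 11. □

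*Proof of Corollary 1.* The gradient is $(1-a^2+y^2)uv^\top$, so $(u,v,1)$ is a shrinking mode and $\mathcal L_T=\frac12(1-a^2+y_T^2)^2$. The limiting loss is smallest exactly when the limit of $\mathcal B(y_T)$ is zero. By Theorem 1, this means $\zeta\ge\mathcal B(a)=\zeta_a$ when $p\ge p_*$, and $\zeta=\zeta_a$ when $p<p_*$.

The transferred multiplier is $(a/b)^{1+p}\zeta_a=(a/b)^2\zeta_b>\zeta_b$. For $p<p_*$, its excess loss is at least a positive multiple of $Z^{4/(1+q)}$. This has infinite mean by Equation 6, because $q>1/4$ implies $4/(1+q)>\alpha$. □

### B.3 Proofs for Section 4

*Proof of Theorem 2.* Let $\tilde y_t=y_t/\sqrt\zeta$ and $\Omega_T=\sum_{t<T}\omega_t$, so that $y_T^2/\tau_T=\tilde y_T^2/\Omega_T$. We have $\tilde y_T=F_T(\tilde y_0)$, where $F_T$ is the composition of the maps $z\mapsto z-\omega_t/(2z)$. Each preserves the upper half-plane. For $\lambda\ge0$, the function $e^{i\lambda F_T}$ is bounded and holomorphic there, so it is the Poisson integral of its boundary values:

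$$
\int e^{i\lambda F_T(y)}\Pi_z(y)\,dy=e^{i\lambda F_T(z)}. \tag{14}
$$

Here $\Pi_z$ is the Cauchy density with center $\operatorname{Re}z$ and scale $\operatorname{Im}z$. On the imaginary axis, $F_t(i\gamma_0)=i\gamma_t$, where

$$
\gamma_{t+1}^2=\gamma_t^2+\omega_t+\frac{\omega_t^2}{4\gamma_t^2}. \tag{15}
$$

Thus $F_T$ sends the law of $\gamma_0\mathsf C$ to that of $\gamma_T\mathsf C$, and $\gamma_T^2\ge\Omega_T$.

**Part 1.** Take $\gamma_0=y_0/\sqrt{\zeta_0}$. The density of $\tilde y_0$ is $1/(y\log2)$ on $[\gamma_0/\sqrt2,\sqrt2\gamma_0]$. Its ratio to the density of $\gamma_0|\mathsf C|$ is

$$
\frac{\pi}{2\log2}\Big(\frac{y}{\gamma_0}+\frac{\gamma_0}{y}\Big)\le\frac{3\pi}{2\sqrt2\log2}<2\pi .
$$

Since $F_T$ is odd, $\mathbb P(\tilde y_T^2\le\epsilon\Omega_T)\le2\pi\,\mathbb P(|\mathsf C|\le\sqrt\epsilon)\le4\sqrt\epsilon$.

**Part 2.** Now $\gamma_t\to\infty$, so the last term of Equation 15 is $o(\omega_t)$ and $\gamma_T^2/\Omega_T\to1$ for every $\gamma_0>0$. The uniformly bounded holomorphic functions $\exp(i\lambda F_T/\sqrt{\Omega_T})$ converge to $e^{-\lambda}$ on the imaginary axis. By Vitali's theorem, they do so on the whole half-plane.

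The densities $\Pi_z$ span a dense subspace of $L^1(\mathbb R)$. Equation 14 therefore gives $\mathbb E\exp(i\lambda\tilde y_T/\sqrt{\Omega_T})\to e^{-\lambda}$ for every initial density, and so $\tilde y_T/\sqrt{\Omega_T}\Rightarrow\mathsf C$.

If the upper limit were finite on a set of multipliers of positive measure, then $y_T^2/\tau_T$ would be uniformly bounded on a subset of positive measure. Drawing $\zeta$ from that subset would contradict convergence to $\mathsf C^2$. □

### B.4 Proofs for Section 5

A large iterate could in principle be cancelled by a later cross term. The next lemma excludes this. Write $\|Y\|_\Sigma:=\|Y\Sigma^{1/2}\|_F$, and recall that $\Delta W=X$ for vanilla LoRA.

**Lemma B.4 (No fast recovery).** *For Equation 7, a LoRA-Muon step with $\beta=0$ and learning rate $\eta$ from a rank-$r$ product satisfies*

$$
\|X^+\|_\Sigma\ge\|X\|_\Sigma-2\eta\sqrt r-2\|G_0\|_F/\sqrt\nu .
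$$

*Proof.* Use the notation of Proposition 1, and put $Y=S_BK^{-1}S_A$ and $E=U^\top G_0$. Since $G=X\Sigma+G_0$, the matrix $S_A$ is a polar factor of $U^\top G=KV^\top\Sigma+E$. Hence $S_A(U^\top G)^\top$ is symmetric, which rearranges to

$$
K^{-1}S_A\Sigma VK^\top=V^\top\Sigma S_A^\top+K^{-1}(ES_A^\top-S_AE^\top).
$$

Multiply on the left by the $r\times r$ contraction $U^\top S_B$ and take traces. Using $\|K^{-1}\|_F=\|Y\|_F\le\|Y\|_\Sigma/\sqrt\nu$, we get

$$
|\operatorname{tr}(Y\Sigma X^\top)|\le r+2\|G_0\|_F\|Y\|_\Sigma/\sqrt\nu .
$$

Expanding the square and minimizing over the value of $h^2\|Y\|_\Sigma$ gives

$$
\|X+h^2Y\|_\Sigma^2\ge\|X\|_\Sigma^2-2rh^2-4\|G_0\|_F^2/\nu .
$$

Therefore $\|X+h^2Y\|_\Sigma\ge\|X\|_\Sigma-\sqrt{2r}\,h-2\|G_0\|_F/\sqrt\nu$. The first-order term in Equation 2 has $\Sigma$-norm at most $2h\sqrt r$, and $(2+\sqrt2)h\le2\eta$. □

*Proof of Theorem 3.* **First step.** Since $B_0=0$, we have $A_1=A_0$. The polar input for $B$ is a positive multiple of $G_0V_0$. Denote its polar factor by $-U$, so that $G_0V_0=-UP$. Then $B_1=h_0U(A_0A_0^\top)^{-1/2}$ and $X_1=h_0UV_0^\top$. In the notation of Proposition 1, $K=h_0I$ at this state.

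**Second step.** Because $A_1=A_0$ and $G_1=G_0+X_1\Sigma$, the next polar input for $B$ is a positive multiple of

$$
(\beta G_0+G_1)V_0=UH,\qquad H:=h_0V_0^\top\Sigma V_0-(1+\beta)P .
$$

The matrix $H$ is symmetric. It has a positive eigenvalue if $\eta>\eta_-$, and it is positive definite if $\eta>\eta_+$. Every eigenvector $w$ with a positive eigenvalue satisfies $S_Bw=Uw$. Equation 8 gives

$$
X_2=(h_0U-h_1S_B)\big(V_0^\top-(h_1/h_0)S_A\big).
$$

Since $h_1<h_0$, both factors have rank $r$, the second has norm at most $2$, and $\|X_2\|_2\le2\eta$. The first sends $w$ to $(h_0-h_1)Uw$. Hence $\sigma_r(X_2)\le\eta_0-\eta_1$ if $\eta>\eta_-$. If $\eta>\eta_+$, then $S_B=U$ and $\|X_2\|_2\le\eta_0-\eta_1$.

**Third step.** For the cosine schedule,

$$
\frac{h_2^2}{\eta_0-\eta_1}=\frac{\eta\cos^4(\pi/T)}{4\sin^2(\pi/(2T))}\ge\eta\Big(\frac{T^2}{\pi^2}-2\Big).
$$

By Proposition 1, this bounds the largest singular value of the cross term from below when $\eta>\eta_-$, and all $r$ of them when $\eta>\eta_+$. The other terms of Equation 2 have total norm at most $3\eta$. This proves case 1 and, for $\eta>\eta_+$, gives $\sigma_r(X_3)\ge\eta(T^2/\pi^2-5)$.

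**Remaining steps.** Case 2 is trivial unless its bound is positive. If it is positive, apply $\sigma_r(X^+)\ge\sigma_r(X)-\eta$ for $T-3$ steps; the rank remains $r$ throughout. Case 3 follows from $\|X_3\|_\Sigma\ge\sqrt\nu\|X_3\|_2$ and Lemma B.4. In both cases,

$$
\sqrt{2\mathcal L_T}\ge\|X_T\|_\Sigma-\|\Delta^*\|_\Sigma\ge\sqrt\nu\,\eta T^2/\pi^2-O(T).\qquad\square
$$

*Proof of Corollary 2.* For every $\beta$, we have $\eta_+\le4\|P\|_2/\nu\le4\|G_0V_0\|_F/\nu$. The row space of $A_0$ is uniformly distributed, so $\mathbb E\|G_0V_0\|_F^2=r\|G_0\|_F^2/d_{\rm in}\le r\|\Delta^*\|_F^2/d_{\rm in}$. Markov's inequality gives the claim. □

## C Limitations

All results concern exact polar factors and undamped Gram powers, and we report no experiments. Theorems 1 and 2 assume a shrinking mode and no momentum. We have not proved that their limit laws persist under misalignment. Theorem 3 needs no alignment, but it uses a quadratic loss, full batches, and no warmup. With momentum and $\eta_-<\eta\le\eta_+$, it establishes the jump but not its persistence.

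Minibatch noise and approximate orthogonalization can spoil the cancellation in the second step. Absolute Gram damping $\delta$ also caps the cross term at $\eta^2/(4\delta)$. Our theorems therefore do not conflict with the successful LoRA-Muon runs reported by Cesista et al. (2026) and Anonymous (2026).
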